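\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Degree thresholds for conforming finite elements in elliptic
optimal control problems with boundary value tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discretization of a boundary value tracking optimal control
problem by finite element states with vanishing normal derivative. Langer,
L\"oscher, Steinbach and Yang analyzed this scheme on tensor product meshes.
We ask how far their error estimates extend to Lagrange elements of degree $p$
on shape-regular tetrahedral meshes in which every element has an interior
vertex. Convergence that is uniform with respect to both the mesh and the
Lipschitz polyhedron holds if and only if $p\ge5$, and no degree gives a
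uniform order higher than one. On a fixed polyhedron, the scheme converges for
$p\ge4$, with order $p+1$ for smooth targets vanishing near the edges and a
sufficiently small regularization parameter. For $p\le2$, it can fail to
converge on the unit cube. The case $p=3$ on a fixed polyhedron remains open.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with boundary
$\Gamma$, and let a target $\overline y\in L^2(\Gamma)$ and a parameter
$\varrho>0$ be given. We are concerned with the optimal control problem (ocp)
of minimizing
\begin{equation}\label{cost}
 \frac12\,\|y-\overline y\|_{L^2(\Gamma)}^2
 +\frac12\,\varrho\,\|u\|_{[H^1(\Omega)]^*}^2
\end{equation}
over all states $y$ and controls $u$ related by
\begin{equation}\label{bvp}
 -\Delta y+y=u\quad\mbox{in }\Omega,\qquad
 \partial_ny=0\quad\mbox{on }\Gamma .
\end{equation}
Our starting point is the paper \cite{LLSY} by Langer, L\"oscher, Steinbach
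and Yang; see \cite{MNN} for the corresponding $L^2$ regularization. In
\cite{LLSY}, the control is eliminated and the Neumann condition is built into
the state space. The state is approximated by multilinear finite element (fe)
functions with zero normal derivative on tensor product meshes of the unit
square or cube. For suitable $\varrho$, the tracking error is estimated by
$h^{1/2}$, $h$, $h^{3/2}$ or $h^2$, depending on the target. General meshes are
left for future work, with Lagrange multipliers as the suggested tool.

Here we determine what remains of these estimates on tetrahedral meshes if the
Neumann condition is still imposed exactly, but the polynomial degree $p$ may
be raised. All meshes are shape regular, and every element has an interior
vertex. For $p\ge5$, we obtain the orders $1/2$ and $1$ for $\varrho\le h$ and
$\varrho\le h^2$, respectively, with constants that depend only on the shape
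regularity. For $p\le4$, we construct uniformly Lipschitz polyhedra on which
the error for the target $x_1$ stays bounded away from zero as $h\to0$. For
every $p$, the error can be of order $h$ on polyhedra inscribed in a cylinder.
These two examples use domains that vary with $h$. On a fixed polyhedron, we
prove convergence for $p\ge4$, and we give meshes of the cube on which
quadratic elements fail for the first test example of \cite{LLSY}. All lower
bounds hold for every $\varrho$.

The lower bounds are instances of locking in the sense of \cite{BS}. The
closest earlier results known to us concern $C^1$ functions in the plane.
Five is the least degree of a triangular $C^1$ element \cite{Zen}. That
statement is about elements defined by local degrees of freedom, whereas we
need a lower bound for a whole constrained space. On the three-direction mesh,
$C^1$ quadratics are not dense \cite{BD}, and $C^1$ quartics have order at
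most four \cite{BJ}. Our traces have to be smooth only on patches of bounded
size. It turns out that the first defect survives this relaxation and the
second does not. A related over-constraint at the vertices of an inscribed
polygon is described in \cite{GS} for divergence-free elements. Throughout,
$c$ is a generic positive constant that does not depend on $h$ and $\varrho$.

\section{State-based formulation and discrete traces}
We fix $\sigma>0$ and call a face-to-face tetrahedral mesh of $\Omega$ with
mesh size $h\le1$ \emph{admissible} if the ratio of diameter and inradius of
each element is at most $\sigma$, and each element has a vertex in the open
set $\Omega$. In the examples, $\sigma$ is a sufficiently large absolute
constant. The elements around a vertex are bounded in number and comparable in
size, with constants depending only on $\sigma$. A boundary triangle $F$, of
diameter $h_F$, belongs to one element $T_F$. The fourth vertex $a_F$ of $T_F$
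lies in $\Omega$ and is called the \emph{apex} of $F$. For a function $g$ on
$\Gamma$, we write $g_F$ for its restriction to $F$ and $\nabla g_F$ for the
tangential gradient.

Let $S_h^p$ be the space of continuous piecewise polynomials of degree at most
$p$, and let
\[
 Y_h^p:=\{y_h\in S_h^p:\ \partial_ny_h=0\mbox{ on every boundary triangle}\}.
\]
Obviously, $Y_h^p\subset Y_h^{p+1}$. With this space, the scheme of
\cite{LLSY} defines $y_{\varrho h}\in Y_h^p$ by
\begin{equation}\label{scheme}
 \langle y_{\varrho h},y_h\rangle_{L^2(\Gamma)}
 +\varrho\,\langle y_{\varrho h},y_h\rangle_{H^1(\Omega)}
 =\langle\overline y,y_h\rangle_{L^2(\Gamma)}
 \quad\mbox{for all }y_h\in Y_h^p .
\end{equation}
The same state results if the Neumann condition is imposed on $S_h^p$ by
discontinuous Lagrange multipliers of degree $p-1$. Since $y_{\varrho h}$
minimizes
$\|y_h-\overline y\|_{L^2(\Gamma)}^2+\varrho\|y_h\|_{H^1(\Omega)}^2$, we have
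\begin{equation}\label{twosided}
 \inf_{y_h\in Y_h^p}\|y_h-\overline y\|_{L^2(\Gamma)}
 \le\|y_{\varrho h}-\overline y\|_{L^2(\Gamma)}
 \le\inf_{y_h\in Y_h^p}\Big[\|y_h-\overline y\|_{L^2(\Gamma)}
 +\varrho^{1/2}\|y_h\|_{H^1(\Omega)}\Big].
\end{equation}
Hence we need to know the traces of $Y_h^p$.

\begin{lemma}\label{trace}
Let the mesh be admissible, let $p\ge2$, and let $g$ be a continuous piecewise
polynomial of degree at most $p$ on $\Gamma$. Then $g$ is the trace of some
$y_h\in Y_h^p$ if and only if
\begin{equation}\label{compat}
 (a-x)\cdot\nabla g_F(x)=(a-x)\cdot\nabla g_{F'}(x)
 \quad\mbox{for }x\in F\cap F',\mbox{ whenever }a_F=a_{F'}=a .
\end{equation}
In this case, given any $w\in S_h^1$, we can choose $y_h$ such that
\begin{equation}\label{ext}
 \|y_h\|_{H^1(\Omega)}^2\le c(\sigma,p)\Big[\|w\|_{H^1(\Omega)}^2
 +\sum_Fh_F\,\|g-w\|_{L^\infty(F)}^2\Big].
\end{equation}
\end{lemma}

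\begin{proof}
If $y_h\in Y_h^p$ has the trace $g$, then $\nabla y_{h|T_F}=\nabla g_F$ on $F$.
Both sides of \eqref{compat} are therefore the derivative of $y_h$ along the
segment from $x$ to $a$, which lies in $T_F\cap T_{F'}$.

Conversely, assume \eqref{compat}. By Euler's identity,
\[
 H_F(x):=p\,g_F(x)+(a_F-x)\cdot\nabla g_F(x)
\]
has degree at most $p-1$ on $F$. Let $\lambda_z$ be the hat function of the
vertex $z$. The nonzero products of $p$ hat functions form a basis of $S_h^p$,
namely the Bernstein basis up to scaling. We expand $w$ in this basis and change
the following coefficients. For each $F$, and multi-indices $|\alpha|=p$,
$|\beta|=p-1$ supported on the vertices of $F$, we give $\lambda^\alpha$ the
coefficient that it has in $g_F$, and $\lambda_{a_F}\lambda^\beta$ the
coefficient that $\lambda^\beta$ has in $H_F$. The first prescription is
consistent since $g$ is continuous. A function $\lambda_a\lambda^\beta$ occurs
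for both $F$ and $F'$ only if $a_F=a_{F'}=a$ and $\beta$ is supported on
$F\cap F'$. Then $H_F=H_{F'}$ on $F\cap F'$ by \eqref{compat}, so the second
prescription is consistent too.

The resulting $y_h\in S_h^p$ satisfies, for $x\in F$,
\[
 y_h((1-t)x+ta_F)=(1-t)^pg_F(x)+t(1-t)^{p-1}H_F(x)+O(t^2).
\]
Thus it has the trace $g$, and
$(a_F-x)\cdot\nabla y_h=(a_F-x)\cdot\nabla g_F$ on $F$. Since $a_F-x$ is
transversal to $F$, this means $\partial_ny_h=0$.

The replaced coefficients were those of $w_F$ and of
$pw+(a_F-x)\cdot\nabla w_{|T_F}$. By the inverse inequality on $F$, they
change by at most $c\,(\|g-w\|_{L^\infty(F)}+h_F|\nabla w_{|T_F}|)$. The
associated basis functions have squared $H^1$ norms at most $c\,h_F$, and
their supports have bounded overlap. With
$h_F^3|\nabla w_{|T_F}|^2\le c\,\|\nabla w\|_{L^2(T_F)}^2$ we obtain
\eqref{ext}.
\end{proof}

\noindent
Let $F$ and $F'$ have the same apex $a$ and a common edge $e$. Let $z\in e$,
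and let $\nu,\nu'$ be the unit vectors orthogonal to $e$ that point into $F$
and $F'$. The derivatives along $e$ cancel in \eqref{compat}, which leaves the
transmission condition
\begin{equation}\label{trans}
 \big((a-z)\cdot\nu\big)\,\partial_\nu g_F
 =\big((a-z)\cdot\nu'\big)\,\partial_{\nu'}g_{F'}\quad\mbox{on }e .
\end{equation}
Each of our three examples uses a different case of \eqref{trans}.

\section{Conforming FE discretization on general polyhedra}
We begin with the positive result.

\begin{theorem}\label{five}
Let $p\ge5$, let the mesh be admissible, and let $\overline y$ be the trace of
$\overline y_e\in H^1(\Omega)$. Then
\begin{equation}\label{half}
 \|y_{\varrho h}-\overline y\|_{L^2(\Gamma)}
 \le c\,(h+\varrho)^{1/2}\,\|\overline y_e\|_{H^1(\Omega)} .
\end{equation}
If, in addition, $\overline y\in H^1(\Gamma)$, then
\begin{equation}\label{one}
 \|y_{\varrho h}-\overline y\|_{L^2(\Gamma)}
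 \le c\,\Big[h\,\|\nabla_\Gamma\overline y\|_{L^2(\Gamma)}
 +\varrho^{1/2}\,\|\overline y_e\|_{H^1(\Omega)}\Big].
\end{equation}
The constants depend only on $\sigma$.
\end{theorem}

\begin{proof}
Let $w\in S_h^1$ be the Scott--Zhang interpolant \cite{SZ} of $\overline y_e$,
with the values at boundary vertices taken from boundary triangles. It
satisfies
\[
 \|w\|_{H^1(\Omega)}+h^{-1/2}\|\overline y-w\|_{L^2(\Gamma)}
 \le c\,\|\overline y_e\|_{H^1(\Omega)} .
\]
The map $\overline y\mapsto w_{|\Gamma}$ is local, is stable in $L^2$, and
reproduces constants. For $\overline y\in H^1(\Gamma)$, the Poincar\'e
inequality on surface patches therefore gives
\[
 \|\overline y-w\|_{L^2(\Gamma)}+h\,\|\nabla_\Gamma w\|_{L^2(\Gamma)}
 \le c\,h\,\|\nabla_\Gamma\overline y\|_{L^2(\Gamma)} .
\]
Both estimates are sums of local ones, with constants depending only on
$\sigma$.

On each $F$, let $g_F$ be the Argyris quintic \cite{Cia} that agrees with $w$
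at the vertices, has zero first and second derivatives there, and has zero
conormal derivative at the midpoints of the sides. Its restriction to a side
depends only on two vertex values, so $g$ is continuous. Its conormal
derivative on a side is a quartic with two double zeros and one more zero, and
hence vanishes. Thus $\nabla g_F=\nabla g_{F'}$ on $F\cap F'$, and
\eqref{compat} holds wherever the apexes lie.

Since the construction reproduces constants, we have
$\|g-w\|_{L^\infty(F)}\le c\,h_F|\nabla w_F|$. Lemma~\ref{trace} yields
$y_h\in Y_h^5\subset Y_h^p$ with trace $g$ and
$\|y_h\|_{H^1(\Omega)}\le c\,\|w\|_{H^1(\Omega)}$. Moreover,
\[
 \|g-w\|_{L^2(\Gamma)}^2\le c\sum_Fh_F^4|\nabla w_F|^2
 \le c\,\min\Big\{h\,\|\nabla w\|_{L^2(\Omega)}^2,\
 h^2\|\nabla_\Gamma w\|_{L^2(\Gamma)}^2\Big\}.
\]
Inserting $y_h$ into \eqref{twosided} proves both assertions.
\end{proof}

\noindent
This proof uses that a quintic with zero conormal derivative on the sides of a
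triangle can take arbitrary values at the vertices. A quartic, in general,
cannot.

\begin{lemma}\label{quartic}
Let $F$ be a triangle with vertices $z_1,z_2,z_3$ and without a right angle,
and put $z_4=z_1$. If $g$ is a polynomial of degree at most four whose conormal
derivative vanishes on all sides of $F$, then
\begin{equation}\label{relation}
 \sum_{i=1}^3\frac{g(z_{i+1})-g(z_i)}{|z_{i+1}-z_i|^2}=0 .
\end{equation}
\end{lemma}

\begin{proof}
The two boundary conditions at $z_i$ give $\nabla g(z_i)=0$. Differentiating
them along the sides shows that both side directions are eigenvectors of the
Hessian at $z_i$. They are neither parallel nor orthogonal, so the Hessian is
$\mu_iI$ for some $\mu_i\in\mathbb R$. For a quartic $\phi$ on $[0,l]$, the
corrected trapezoidal rule integrates $\phi'$ exactly, i.e.,
\[
 \phi(l)-\phi(0)=\frac l2\,[\phi'(0)+\phi'(l)]
 +\frac{l^2}{12}\,[\phi''(0)-\phi''(l)] .
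\]
Hence the $i$th term in \eqref{relation} equals $(\mu_i-\mu_{i+1})/12$, where
$\mu_4=\mu_1$.
\end{proof}

\noindent
We now build a boundary on which \eqref{trans} enforces the assumptions of
this lemma. Put
\[
 a=(0,0,-1),\qquad z_\pm=(\pm1,0,0),\qquad t=(0,\tfrac12,1).
\]
Let $K$ be the union of the cube $[-1,1]^2\times[-2,0]$, whose center is $a$,
and the pyramid with base $[-1,1]\times[0,1]\times\{0\}$ and tip $t$. The four
triangular faces of the pyramid lie in the planes $x_3=2x_2$, $x_3=2-2x_2$ and
$x_3=1\mp x_1$. The point $a$ lies strictly below these planes, so $K$ is
strictly star-shaped with respect to $a$.

For $N\ge2$, we divide $(0,1)^3$ into $N^3$ equal cubes and replace each cube
of the top layer by a translate of $K/(2N)$. This gives
\[
 \Omega_N=\{x:\ 0<x_1,x_2<1,\ 0<x_3<1+\psi_N(x_1,x_2)\},
 \qquad 0\le\psi_N\le\frac1{2N},\quad|\nabla\psi_N|\le2 .
\]
These polyhedra are uniformly Lipschitz. We halve all square faces parallel to
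the $x_2$ axis by the midplanes $x_2=(j-\frac12)/N$, cut every rectangle of
the resulting subdivision by a diagonal, and join the triangles on the surface
of each cell to the center of its cube. Up to scaling by $1/N$, only finitely
many shapes occur. The meshes are thus admissible and quasi-uniform, with
$h\simeq1/N$.

\begin{theorem}\label{four}
Let $p\le4$ and $\overline y(x)=x_1$. There is an absolute constant $c>0$ such
that, on these meshes,
\[
 \|y_{\varrho h}-\overline y\|_{L^2(\partial\Omega_N)}\ge c
 \qquad\mbox{for all }N\ge2\mbox{ and }\varrho>0 .
\]
\end{theorem}

\begin{proof}
Let $g$ be the trace of a function in $Y_h^4$. In the coordinates of a copy of
$K$, consider the triangle $F=z_-z_+t$. It has the apex $a$, and so do its
three neighbors.

Across $z_-z_+$, the neighbor lies in the plane $x_3=0$. In \eqref{trans} we
take $z=0$, $\nu'=(0,-1,0)$, and $\nu$ parallel to $(0,1,2)$. Then
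$(a-z)\cdot\nu'=0$ and $(a-z)\cdot\nu\ne0$. Across $z_\pm t$, the neighbor lies
in the plane $\pm x_1+x_3=1$, to which $a-z_\pm=(\mp1,0,-1)$ is normal. In
particular, $a-z_\pm$ is orthogonal to the common edge and to $\nu'$. It is not
normal to $F$, since $(a-z_\pm)\cdot(z_\mp-z_\pm)=2$, and therefore
$(a-z_\pm)\cdot\nu\ne0$. Hence \eqref{trans} gives $\partial_\nu g_F=0$ on all
three sides of $F$.

The sides have the lengths $2,\frac32,\frac32$, so $F$ has no right angle, and
\eqref{relation} becomes
\[
 \Big(\frac14-\frac49\Big)\,[g(z_+)-g(z_-)]=0 .
\]
The vertex $z_+$ of one cell is the vertex $z_-$ of the next cell in the $x_1$
direction. For each $j=1,\ldots,N$, the function $g$ therefore takes a single
value $\gamma_j$ at all points $(i/N,(j-\frac12)/N,1)$, $i=0,\ldots,N$. By
equivalence of norms for quartics on the $N^2$ copies of $F$,
\[
 \|g-\overline y\|_{L^2(\partial\Omega_N)}^2
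 \ge\frac c{N^2}\sum_{j=1}^N\sum_{i=1}^N\Big(\gamma_j-\frac iN\Big)^2
 \ge\frac c{12}\Big(1-\frac1{N^2}\Big).
\]
The assertion follows from \eqref{twosided}.
\end{proof}

\noindent
For $\overline y_e=x_1$, the norms on the right of \eqref{half} and
\eqref{one} are bounded uniformly in $N$. So these estimates hold with
constants depending only on $\sigma$, $p$ and the Lipschitz character of
$\Omega$ if and only if $p\ge5$.

The failure is caused by the constraint alone. With $S_h^1$ in place of
$Y_h^p$, the error is at most $\varrho^{1/2}\|x_1\|_{H^1(\Omega_N)}$. Nor does
it help to assume, as in \cite{LLSY}, that the target has an extension with
zero normal derivative. The proof of Theorem~\ref{five} with $w=x_1$ provides
functions in $Y_h^5$ that are uniformly bounded in $H^1(\Omega_N)$ and
$H^1(\partial\Omega_N)$, and whose traces differ from $x_1$ by $O(h)$. For
large $N$, Theorem~\ref{four} holds for these targets as well.

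\section{An order barrier for all polynomial degrees}
Next we show that the order one in \eqref{one} cannot be raised by increasing
$p$, even for convex polyhedra that approximate a cylinder with a geometric
error $O(h^2)$.

We use the following \emph{prism meshes}. Let a polygon $D$ be triangulated,
and let the triangles be grouped into polygonal patches $P$, each strictly
star-shaped with respect to a point $b_P$. We cut $D\times(0,1)$ into the
prisms $P\times[(k-1)/N,k/N]$. Their horizontal faces carry the given
triangles, and each vertical rectangle is cut by a diagonal. The triangles on
the surface of a prism are then joined to the point $(b_P,(k-\frac12)/N)$.
If $P$ is a single triangle, $b_P$ is its barycenter.

Let $N$ be large, and let $D_N$ be the regular $2N$-gon with the vertices
$z_j=(\cos\theta_j,\sin\theta_j)$, $\theta_j=j\pi/N$. For odd $j$, we take as a
patch the convex pentagon
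\[
 z_{j-1},\ z_j,\ z_{j+1},\ (1-2/N)z_{j+1},\ (1-2/N)z_{j-1},
\]
triangulated from $z_j$, with $b_P=(1-1/N)z_j$. After scaling by $N$, it tends
to a $2\pi\times2$ rectangle with center $b_P$. The rest of $D_N$ is a regular
$N$-gon. We give it a shape-regular triangulation of uniform size $\simeq1/N$
that does not subdivide its sides, and each of these triangles is a patch. The
prism meshes of $\Omega=D_N\times(0,1)$ are admissible and quasi-uniform, with
$h\simeq1/N$.

\begin{theorem}\label{barrier}
Let $\overline y(x)=x_1$. For every $p\ge1$, there is $c_p>0$ such that, on
these meshes,
\[
 \|y_{\varrho h}-\overline y\|_{L^2(\Gamma)}\ge c_p\,h
 \qquad\mbox{for all large }N\mbox{ and all }\varrho>0 .
\]
\end{theorem}

\begin{proof}
Let $g$ be the trace of a function in $Y_h^p$, and consider one of the $N$
vertical edges above $z_j$, $j$ odd. Its two boundary triangles $F,F'$ belong
to the same prism, and both coefficients in \eqref{trans} equal
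$N^{-1}\sin(\pi/(2N))$. Hence $\partial_\nu g_F=\partial_{\nu'}g_{F'}$, whereas
\[
 |\partial_\nu\overline y-\partial_{\nu'}\overline y|
 =2\cos(\pi/(2N))\,|\sin\theta_j|\ge|\sin\theta_j| .
\]
So the gradient of $g-\overline y$ has length at least $\frac12|\sin\theta_j|$
at some point of $F$ or $F'$. The inverse inequality gives
$\|g-\overline y\|_{L^2(F\cup F')}^2\ge c_pN^{-4}\sin^2\theta_j$. Different
vertical edges belong to different triangles, and the sum of $\sin^2\theta_j$
over the $N$ odd indices is $N/2$. Thus
$\|g-\overline y\|_{L^2(\Gamma)}^2\ge c_pN^{-2}/2$.
\end{proof}

\noindent
Only the lateral boundary enters this proof. There, $x_1$ differs by $O(h^2)$
from $\frac12x_1(3-x_1^2-x_2^2)$, whose normal derivative vanishes on the whole
boundary of the cylinder. The theorem therefore also holds for this target.

\section{Conforming FE discretization on a fixed polyhedron}
If $\Omega$ is fixed and $h\to0$, then neighboring boundary triangles are
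coplanar, except along the edges of $\Omega$. For coplanar triangles with a
common apex, \eqref{trans} says that $g$ is $C^1$ across $e$, unless the
orthogonal projection of the apex lies on the line through $e$. In that case
there is no condition. This lowers the required degree.

\begin{theorem}\label{fixed}
Let $\Omega$ be fixed, let $p\ge4$, and let the meshes be admissible. If
$\overline y$ is $C^{p+1}$ on each plane face and vanishes near the edges of
$\Omega$, then
\begin{equation}\label{full}
 \|y_{\varrho h}-\overline y\|_{L^2(\Gamma)}\le c\,(h^{p+1}+\varrho^{1/2})
 \qquad\mbox{for }h\le h_0,
\end{equation}
where $c$ and $h_0$ depend only on $\Omega$, $\sigma$, $p$ and $\overline y$.
For every $\overline y\in L^2(\Gamma)$, the error tends to zero as
$h,\varrho\to0$.
\end{theorem}

\begin{proof}
By linearity, we may assume for \eqref{full} that $\overline y$ has compact
support in the interior of one face. For small $h$, there is a continuous
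piecewise polynomial $g$ of degree $p$ that satisfies \eqref{compat} and
$\|g-\overline y\|_{L^\infty(F)}\le c\,h_F^{p+1}$ for all $F$. For $p\ge5$, we
take the $C^1$ Argyris interpolant of degree $p$ on that face, extended by
zero; see \cite{LS}. For $p=4$, we use Lemma~\ref{approx} in the Appendix.

Let $w\in S_h^1$ be the nodal interpolant of a Lipschitz extension of
$\overline y$. Then $\|w\|_{H^1(\Omega)}\le c$ and
$\|g-w\|_{L^\infty(F)}\le c\,h_F$. By Lemma~\ref{trace}, $g$ is the trace of
some $y_h\in Y_h^p$ with $\|y_h\|_{H^1(\Omega)}\le c$, and \eqref{twosided}
gives \eqref{full}. Finally, taking $y_h=0$ in \eqref{twosided} shows that the
linear map $\overline y\mapsto\overline y-y_{\varrho h|\Gamma}$ has norm at
most one in $L^2(\Gamma)$. The last assertion follows by density.
\end{proof}

\noindent
For $p=4$, it was therefore necessary to vary the domain in
Theorem~\ref{four}. For $p\le2$, it is not. The difficulty is that a common
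apex enforces smoothness only on a patch of bounded size. We arrange the
patches so that continuity between them already makes the trace differentiable
at all points of a lattice.

Consider the three-direction triangulation of $[0,N]^2$ with vertices in
$\mathbb Z^2$ and edge vectors
\[
 d_1=(1,0),\quad d_2=(1,1),\quad d_3=(0,1),\quad d_{i+3}=-d_i,
\]
so that $d_{i-1}+d_{i+1}=d_i$. We call the points of $2\mathbb Z^2$
\emph{centers}, and we call a lattice triangle \emph{free} if none of its
vertices is a center. Each side of a free triangle lies on the rim of the
hexagon around exactly one center. We split every free triangle into three.
For translates of $\operatorname{conv}\{0,d_1,d_2\}$, the split point is the
barycenter. For the others, it is the point with barycentric coordinates
$(\frac16,\frac13,\frac12)$, which lies on no median.

A patch consists of the hexagon around a center and the six small triangles
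attached to its rim. It is strictly star-shaped with respect to all points
near the center. We obtain $b_P$ by shifting the center by a fixed small vector
that is parallel to no $d_i$. If such a patch is not contained in $[0,N]^2$,
each of its triangles in the square is a patch of its own. After scaling by
$1/N$, the prism construction gives admissible quasi-uniform meshes of
$\Omega=(0,1)^3$ with $h\simeq1/N$.

\begin{theorem}\label{two}
Let $p\le2$ and $\overline y(x)=\cos(\pi x_1)\cos(\pi x_2)\cos(\pi x_3)$. There
is $c>0$ such that, on these meshes of the unit cube,
\[
 \|y_{\varrho h}-\overline y\|_{L^2(\Gamma)}\ge c
 \qquad\mbox{for all large }N\mbox{ and all }\varrho>0 .
\]
\end{theorem}

\begin{proof}
Let $g$ be the trace of a function in $Y_h^2$ on the face $x_3=0$. We first
work in the unscaled coordinates, and consider lattice points at distance at
least $3$ from the boundary of the square. The interior edges of a patch lie on
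lattice lines, and $b_P$ lies on none. By \eqref{trans}, $g$ is $C^1$ on each
patch, and in particular at the centers.

Any other lattice point $z$ lies between two centers $z\pm d_i$ and belongs to
exactly two patches. These meet along the two edges from $z$ to the split
points of the two free triangles at $z$. The two triangles are reflections of
each other in $z$. One of the edges is part of a median and the other is not,
so they are not collinear. The two gradients of $g$ at $z$ agree in both edge
directions, and are therefore equal.

Now let $z$ have distance at least $4$ from the boundary, and put
$g_i=g(z+d_i)$, $G_i=\nabla g(z+d_i)$, with indices modulo $6$. Since $g$ is
quadratic along each lattice edge,
\[
 2(g_i-g(z))=(G_i+\nabla g(z))\cdot d_i,\qquad
 2(g_i-g_{i-1})=(G_i+G_{i-1})\cdot(d_i-d_{i-1}).
\]
We multiply by $(-1)^i$ and sum over $i=1,\ldots,6$. With
$\sum_i(-1)^id_i=0$ and $d_{i-1}+d_{i+1}=d_i$, this gives
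\[
 2\sum_i(-1)^ig_i=\sum_i(-1)^iG_i\cdot d_i,\qquad
 4\sum_i(-1)^ig_i=\sum_i(-1)^iG_i\cdot d_i .
\]
Hence $\sum_i(-1)^ig_i=0$. This is the obstruction that underlies the
non-density of globally $C^1$ quadratics; cf.\ \cite{BD}.

Returning to the unit square, we set
$\delta_Nf(z):=N^3\sum_i(-1)^if(z+d_i/N)$. This difference operator is
antisymmetric. For smooth $f$, Taylor expansion shows that $\delta_Nf$
converges uniformly to $Lf:=\partial_1\partial_2(\partial_1+\partial_2)f$. On
our face, $L\overline y=\pi^3\sin(\pi(x_1+x_2))$, so we can fix
$\phi\in C_0^\infty((0,1)^2)$ with $\int\overline y\,L\phi\ne0$. For large $N$,
summation over the lattice points gives
$\sum_zg\,\delta_N\phi=-\sum_z\phi\,\delta_Ng=0$. Therefore,
\[
 \Big|\frac1{N^2}\sum_z\overline y(z)\,\delta_N\phi(z)\Big|
 \le c\,\Big(\frac1{N^2}\sum_z|\overline y(z)-g(z)|^2\Big)^{1/2}
 \le c\,\Big[\|\overline y-g\|_{L^2((0,1)^2)}+N^{-2}\Big].
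\]
In the last step, we replaced $\overline y$ by its piecewise linear interpolant
and used equivalence of norms. The left-hand side does not depend on $g$ and
tends to $|\int\overline y\,L\phi|>0$.
\end{proof}

\noindent
For the same target and domain, the multilinear tensor product scheme is
observed to converge with order two; see \cite[Table~1]{LLSY}.

\section{Conclusions and Outlook}
We have examined the conforming discretization of the ocp
\eqref{cost}--\eqref{bvp} on admissible tetrahedral meshes. Uniformly in the
mesh and the polyhedron, and with the best choice of $\varrho$, the guaranteed
order for smooth targets is zero for $p\le4$ and exactly one for $p\ge5$. In
this sense, the orders $3/2$ and $2$ of \cite{LLSY} have no counterpart at any
degree. On a fixed polyhedron, degree four always converges and degree two need
not. We have not decided the cubic case there. It involves $C^1$ cubics on the
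patches, which can satisfy unexpected linear relations \cite{Qiu,WD}.

The lower bounds are worst-case statements about the exact constraint on a
given mesh. They do not cover generic meshes or smaller multiplier spaces. They
can also be avoided by changing the mesh: if each $T_F$ is split at its
barycenter, then no two boundary triangles share an apex, and \eqref{compat} is
void.

\section*{Appendix}
Here we construct the quartic trace used in Theorem~\ref{fixed}. By \cite{BJ},
it cannot in general be $C^1$ on the whole face. The treatment of quartics
vertex by vertex, coupled through one coefficient per edge, goes back to
\cite{APS}. The count of angles in the next proof is the usual one from the
theory of pseudo-triangulations; see \cite{RSS}.

\begin{lemma}\label{graph}
Let a finite plane straight-line graph be given, together with numbers
$r_{zu}=-r_{uz}$ on its edges $zu$. Then there are polynomials $s_z$ of degree
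at most two on $\mathbb R^2$, one for each vertex, such that
$s_z(u)-s_u(z)=r_{zu}$ on every edge.
\end{lemma}

\begin{proof}
Otherwise, there are edge weights $\omega_{zu}=-\omega_{uz}$, not all zero,
such that
\begin{equation}\label{dual}
 \sum_{u\sim z}\omega_{zu}\,q(u)=0
 \quad\mbox{for all vertices $z$ and all $q$ of degree at most two.}
\end{equation}
We keep the edges of nonzero weight and pass to a connected component with $V$
vertices and $E\ge1$ edges.

Let $z$ have degree at most five, and let $u$ be one of its neighbors. Suppose
that no line through $u$ contains three further neighbors. Then the other
neighbors can be divided into two groups of at most two points, each on a line
that avoids $u$. The product of the two line equations in \eqref{dual} gives
$\omega_{zu}=0$, a contradiction. So four neighbors are collinear. Inserting
the equation of their line into \eqref{dual} shows that a fifth neighbor, if
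present, is on this line too. The line does not contain $z$, since edges do not
overlap. Thus $z$ has degree at least four, and one of the angles at $z$
exceeds $\pi$.

If $R$ vertices have degree at most five, then $2E\ge6(V-R)+4R$, i.e.,
$E\ge3V-R$. On the other hand, each of the $E-V+1$ bounded faces has at least
three angles less than $\pi$, at the corners of its convex hull. There are $2E$
angles in total, so $3(E-V+1)\le2E-R$. This means $E\le3V-R-3$, a
contradiction.
\end{proof}

\begin{lemma}\label{approx}
Let $\Gamma_0$ be the interior of a plane face of $\Omega$, and let
$f\in C_0^5(\Gamma_0)$ be extended by zero. On every admissible mesh with
sufficiently small $h$, there is a continuous piecewise quartic $g$ on $\Gamma$
that satisfies \eqref{compat} and
$\|g-f\|_{L^\infty(F)}\le c(\sigma,f)\,h_F^5$ for all $F$.
\end{lemma}

\begin{proof}
All functions constructed below vanish at distance more than $c\,h$ from the
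support of $f$. So we only need to consider vertices in $\Gamma_0$. We write
$h_z$ for the diameter of the star of such a vertex $z$ in $\Gamma_0$.

For a quartic $g_F$, let $B_F$ be its blossom, i.e., the symmetric multi-affine
function with $B_F(x,x,x,x)=g_F(x)$. The B\'ezier coefficients of $g_F$ are the
values of $B_F$ at quadruples of vertices of $F$. Each quadruple contains some
vertex $z$ twice, and its value is then a B\'ezier coefficient of the quadratic
$q_z(x):=B_F(z,z,x,x)$. The only coefficients that belong to two vertices are
$B_F(z,z,u,u)$. Consequently, continuous piecewise quadratics $q_z$ on the
stars define a continuous piecewise quartic $g$ if
\begin{equation}\label{match}
 q_z(u)=q_u(z)\quad\mbox{on every edge }zu .
\end{equation}
On each triangle at $z$, we have $\nabla g(z)=2\nabla q_z(z)$. Moreover, $g$ is
$C^1$ across $zu$ exactly if the affine functions $B_F(x_1,x_2,x_3,\cdot)$,
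$x_i\in\{z,u\}$, are the same for both triangles, i.e., exactly if $q_z$ and
$q_u$ are $C^1$ across $zu$. We call $q_z$ \emph{compatible} if it is
differentiable at $z$ and is $C^1$ across each edge at $z$ whose two triangles
have the same apex. If all $q_z$ are compatible, then $g$ satisfies
\eqref{compat}.

Let $B_z$ be the blossom of the quartic Taylor polynomial $f_z$ of $f$ at $z$,
and put $q_z^0(x):=B_z(z,z,x,x)$. On a triangle containing the edge $zu$, we
have $|f_z-f_u|\le c\,h_z^5$. Hence $r_{zu}:=q_u^0(z)-q_z^0(u)$ satisfies
$|r_{zu}|\le c\,h_z^5$. It suffices to find compatible $s_z$ with
\begin{equation}\label{correction}
 s_z(u)-s_u(z)=r_{zu}\ \mbox{ on all edges},\qquad
 |s_z|\le c\,h_z^5\ \mbox{ on the star of }z .
\end{equation}
Indeed, $q_z:=q_z^0+s_z$ then satisfies \eqref{match}, and on each $F\ni z$ the
B\'ezier coefficients of $g$ and $f_z$ differ by at most $c\,h_F^5$.

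Call $z$ \emph{closed} if all its triangles have the same apex, and consider
the graph formed by the closed vertices and the edges between them. In a
connected component, all vertices are joined to one apex. So their number is
bounded in terms of $\sigma$, and their $h_z$ are comparable. Lemma~\ref{graph}
gives polynomials $s_z$ that solve \eqref{correction} on the edges of the
component, where we take $s_z=0$ for an isolated vertex. To bound them, we
translate the component to the origin and scale it by $1/h_z$ for one of its
vertices. It then lies in a fixed disk. Each vertex has distance at least
$\varepsilon(\sigma)>0$ from the other vertices and from the edges that do not
contain it, since its star contains a disk of this radius around it. Such plane
drawings form a compact set for each of the finitely many graphs. The linear
map of Lemma~\ref{graph} depends continuously on the drawing and is always
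surjective, so its smallest singular value is bounded below. The solution of
least norm thus satisfies the bound in \eqref{correction}.

Finally, let $z$ not be closed. For its neighbors $u$, we prescribe
$s_z(u)=r_{zu}+s_u(z)$ if $u$ is closed, and $s_z(u)=r_{zu}/2$ otherwise. This
solves all remaining equations in \eqref{correction}. We number the neighbors
$u_0,\ldots,u_k=u_0$ cyclically such that the two triangles at $zu_0$ have
different apexes, and we denote the prescribed values by $m_i$. On the triangle
$zu_{i-1}u_i$, we set
\[
 s_z:=m_{i-1}\lambda_{u_{i-1}}^2+m_i\lambda_{u_i}^2
 +\beta_i\lambda_{u_{i-1}}\lambda_{u_i} .
\]
This function is continuous, has zero gradient at $z$, and takes the prescribed
values. The jump of its conormal derivative across $zu_i$ is linear and
vanishes at $z$. Starting with $\beta_1=0$, we can therefore remove this jump
by the choice of $\beta_{i+1}$, successively for $i=1,\ldots,k-1$. No condition
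is required across $zu_0$, so $s_z$ is compatible. By shape regularity, $k$ is
bounded and $|\beta_i|\le c\max_j|m_j|\le c\,h_z^5$. This proves
\eqref{correction}.
\end{proof}

\end{document}
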